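# Sharp Convergence Rates for In-Sample Distributionally Robust Universal Classification

Claude

*Autonomous unpublished manuscript*

Distributionally Robust Universal Classification (DRUC) minimizes the worst-case 0-1 loss over a Wasserstein ball, with no restriction on the classifier. Chen and Xie (2025) replaced it by a finite in-sample problem and proved that the gap between the two optimal values vanishes. For $n$ samples in a $d$-dimensional box, their bound is of order $(\ln n/n)^{1/d}$. We improve this exponent for every $d\ge2$ and every fixed number of labels, assuming only that the feature density is bounded above and below on a convex body. For two labels and Wasserstein radius $\theta$, the worst-case gap has exact order $(n\theta^d)^{-2/(d+1)}$. This lowers the sample size needed for accuracy $\eta$ from order $\eta^{-d}\ln(1/\eta)$ to $\eta^{-(d+1)/2}$. The upper bound is uniform over in-sample policies and is attained by an explicit weighted nearest-neighbor rule. It extends to Gaussian mixtures up to a factor $n^{o(1)}$. For more labels, we prove that the exponent stays strictly above $1/d$, but can come arbitrarily close to $1/d$ when the number of labels is large.

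*Key words*: universal classification; distributionally robust optimization; convergence rate; sample size; lower bound.

## 1. Introduction

Consider a feature vector $X$ supported on a closed set $\mathcal X\subseteq\mathbb R^d$ and a label $Y$ in a set $\mathcal Y$ of size $m$, with joint distribution $\mathbb P_0$. The Universal Classification (UC) problem is

$$\inf_{f}\ \mathbb P_0(f(X)\ne Y),\tag{1}$$

where $f$ ranges over all measurable policies from $\mathcal X$ to $\mathcal Y$. We observe i.i.d. data $\{(x^i,y^i)\}_{i\in[n]}$, with empirical distribution $\widehat{\mathbb P}_n$ and feature points $\widehat{\mathcal X}_n=\{x^i\}_{i\in[n]}$. Substituting $\widehat{\mathbb P}_n$ in (1) merely memorizes the labels, so Chen and Xie (2025) proposed a robust formulation.

Let $\mathcal W_1$ be the type-1 Wasserstein distance for the cost $\|x-x'\|+\kappa\mathbb 1_{\{y\neq y'\}}$. For $\mathscr X\in\{\mathcal X,\widehat{\mathcal X}_n\}$ and a policy $f:\mathscr X\to\mathcal Y$, define

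$$v_n^{\mathscr X}(f)=\sup\big\{\mathbb P(f(X)\ne Y):\ \mathbb P(\mathscr X\times\mathcal Y)=1,\ \mathcal W_1(\mathbb P,\widehat{\mathbb P}_n)\le\theta\big\},\qquad v_n^{\mathscr X}=\inf_f v_n^{\mathscr X}(f).\tag{2}$$

The choice $\mathscr X=\mathcal X$ is the DRUC problem. The choice $\mathscr X=\widehat{\mathcal X}_n$ is the in-sample DRUC problem, which they solve as a mixed-integer linear program. The error of this reduction is

$$\Delta_n=v_n^{\mathcal X}-v_n^{\widehat{\mathcal X}_n}\ge0.\tag{3}$$

Their main equivalence result (Chen and Xie 2025, Theorem 2) extends an in-sample policy $\widehat f$ to the policy $\widetilde f$ that copies the prediction at the nearest feature point. It states that $v_n^{\mathcal X}(\widetilde f)-v_n^{\widehat{\mathcal X}_n}(\widehat f)\to0$ almost surely, uniformly in $\widehat f$, and hence that $\Delta_n\to0$. Their Propositions 3 and 4 quantify this by placing a feature point in every cell of a fine grid. For a density bounded below on a box, they obtain $\mathbb P(\Delta_n\ge\eta)\le\alpha$ from a sample size of order $(\eta\theta)^{-d}\ln(1/(\alpha\eta\theta))$.

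That argument ties $\Delta_n$ to the spacing $n^{-1/d}$ of the sample. We show that $\Delta_n$ is of smaller order than this spacing, and we determine its worst-case order for two labels.

### 1.1. Literature Review

Duality for Wasserstein distributionally robust optimization was developed by Mohajerin Esfahani and Kuhn (2018), Blanchet and Murthy (2019), and Gao and Kleywegt (2023). For the 0-1 loss, it expresses the objective through distances to misclassification (Ho-Nguyen and Wright 2023). Zhang et al. (2024) proved an exact in-sample reduction for the feature-based newsvendor. The closest work to ours is Chen and Xie (2025), whose bounds are, to our knowledge, the best available for (3).

A related literature studies the statistics of adversarial classification. Jog (2020) bounded the sample complexity of estimating the robust risk, and Kim and Kwon (2026) proved central limit theorems. Morris et al. (2026) compared empirical minimizers with the Bayes classifier. These works compare an empirical problem with a population problem. In (3), both problems use the same empirical distribution, and only the support available to the adversary changes.

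We borrow several geometric ideas. Brunel (2013) used the entropy bound of Bronshtein (1976) to control, without a logarithmic loss, the volume missed by a random convex hull. We adapt that argument to unions of balls. We also use the volume growth of parallel sets (Kneser 1951; see Jog 2020 for its use in robust learning), the parametrization of monotone sets by Minty (1962), and the standard porosity argument (see Mattila 1995). Our classifier is an additively weighted Voronoi rule (Aurenhammer 1991), related to the Lipschitz extension classifiers of von Luxburg and Bousquet (2004).

### 1.2. Summary of Contributions

Let $N=n\theta^d$. Our upper bounds impose no condition on the distribution of the label given the features.

(i) For $m=2$, we convert every in-sample policy, in polynomial time, into a policy whose DRUC objective exceeds the in-sample objective by at most $O(N^{-2/(d+1)})$ (Theorem 1).

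(ii) We prove a lower bound on $\Delta_n$ that matches in both $n$ and $\theta$ (Theorem 2). We also show that the faster rate fails for the closest-label extension and can fail on nonconvex supports (Proposition 3).

(iii) For every fixed $m$, we prove $\Delta_n=O(N^{-(1+\gamma)/d})$ for some $\gamma>0$ (Theorem 3).

(iv) We prove that no exponent larger than $1/d$ is valid for all $m$ (Theorem 4).

**Organization.** Section 2 represents the objectives through margins and defines the weighted rule. Section 3 treats two labels, Section 4 treats the multi-class case, and Section 5 concludes. The proofs are in Appendix A.

**Notation.** We take $d\geq 2$ and $0<\theta<\kappa$, since both optimal values equal one when $\theta\ge\kappa$. For $m=2$ we set $\mathcal Y=\{-1,1\}$. The norm is Euclidean, $d_{ij}=\|x^i-x^j\|$, and $B_x(r)$ is the open ball, which is empty for $r=0$. Bold letters denote vectors indexed by $[n]=\{1,\dots,n\}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$, $m$, and the quantities $\mathcal X,\zeta$ in Assumption 1.

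## 2. Equivalent Representations and a Weighted Closest-Label Rule

This section expresses both problems through balls centered at the feature points, which we take to be distinct.

### 2.1. Margins and Ball Packings

The margins of a policy $f$ on $\mathscr X$ are $s_i(f)=\min\{\kappa,\operatorname{dist}(x^i,f^{-1}(\mathcal Y\setminus\{y^i\}))\}$. Chen and Xie (2025, equation (5b) and Proposition 1) showed that

$$v_n^{\mathscr X}(f)=\inf_{\lambda\ge0}\Big\{\lambda\theta+\frac1n\sum_{i\in[n]}(1-\lambda s_i(f))^+\Big\}.\tag{4}$$

For $\boldsymbol s\in\mathbb R^n$, define

$$\phi_\tau(u)=\min\{u^+,\tau\},\qquad F_\tau(\boldsymbol s)=\frac1n\sum_{i\in[n]}\phi_\tau(s_i),\qquad V(\boldsymbol s)=1-\max_{\tau\in[\theta,\kappa]}\frac{(F_\tau(\boldsymbol s)-\theta)^+}{\tau}.\tag{5}$$

Substituting $\lambda=1/\tau$ in (4) gives $v_n^{\mathscr X}(f)=V(\boldsymbol s(f))$. Indeed, $\tau<\theta$ is no better than $\lambda=0$, and $F_\tau(\boldsymbol s(f))$ is constant for $\tau\geq\kappa$. The function $V$ is continuous and nonincreasing. We call $\tau$ *optimal for $f$* if it attains the maximum in (5) at $\boldsymbol s(f)$.

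Call $\boldsymbol\sigma\in[0,\kappa]^n$ *admissible* if $B_{x^i}(\sigma_i)\cap B_{x^j}(\sigma_j)=\varnothing$ whenever $y^i\ne y^j$.

**Lemma 1** *Let $\mathcal X$ be convex. The margin vector of every policy on $\mathcal X$ is admissible, and every admissible $\boldsymbol\sigma$ satisfies $\boldsymbol\sigma\le\boldsymbol s(f)$ for some policy $f$. In particular, an optimal DRUC policy exists.*

*Proof:* See Appendix A.1. □

For fixed $\tau$, DRUC is thus a colored version of the sum-of-radii packing problem of Eppstein (2016). In the in-sample problem, balls of different colors may overlap, provided that the overlap contains no feature point.

### 2.2. The Weighted Closest-Label Rule

We remove each overlap by shrinking the smaller ball. Given an in-sample policy $\widehat f$, write $\widehat f_i=\widehat f(x^i)$ and set

$$\rho_i=\min\Big\{2\kappa,\min_{j:\widehat f_j\ne\widehat f_i}d_{ij}\Big\},\qquad t_i=\max_{j:\ \widehat f_j\ne\widehat f_i,\ \rho_j\ge\rho_i}(\rho_i+\rho_j-d_{ij})^+,\qquad w_i=\rho_i-t_i.\tag{6}$$

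An empty minimum is $+\infty$ and an empty maximum is zero. Let $a_i=\rho_i$ if $\widehat f_i=y^i$, and $a_i=-\rho_i$ otherwise. Then $v_n^{\widehat{\mathcal X}_n}(\widehat f)=V(\boldsymbol a)$.

Define $f_0(x)=\widehat f_j$, where $j$ is the smallest minimizer of $\|x-x^j\|-w_j$. For $m=2$ and an *offset* $b\in\mathbb R$, define $f_b$ in the same way with weights $w_j+b\widehat f_j$.

**Proposition 1** *We have $0\le t_i\le\rho_i$ and $v_n^{\mathcal X}(f_0)\le V(\boldsymbol a-\boldsymbol t)$. If $m=2$ and $|b|\le\theta$, then $v_n^{\mathcal X}(f_b)\le V(\boldsymbol a-\boldsymbol t+b\boldsymbol y)$.*

*Proof:* See Appendix A.2. □

For $m=2$, we let $\bar f=f_b$, where $b$ minimizes $V(\boldsymbol a-\boldsymbol t+b\boldsymbol y)$ over $\{0\}\cup\{\pm2^{-j}\theta:j\in[n]\}$. The maximum in (5) is attained at $\theta$, at $\kappa$, or at a coordinate of the argument. Hence $\bar f$ can be computed in $O(n^2(d+\ln n))$ operations. Unlike $\widetilde f$, it may change the predictions at feature points near the decision boundary.

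## 3. Sharp Convergence Rates for Two Labels

In this section, we bound the uniform gap

$$\eta_n=\max_{\widehat f}\big\{v_n^{\mathcal X}(\bar f)-v_n^{\widehat{\mathcal X}_n}(\widehat f)\big\}\ \ge\ \Delta_n$$

from above, and we bound $\Delta_n$ from below.

**Assumption 1** *The set $\mathcal X$ is compact and convex, with nonempty interior and diameter $D$. The feature vector has a density $g$ with $\zeta\le g\le\zeta^{-1}$ on $\mathcal X$, for some $\zeta>0$.*

### 3.1. A Uniform Upper Bound

Two balls of radius $r$ that overlap to depth $t$ share a volume of order $t^{(d+1)/2}r^{(d-1)/2}$. This is of order $1/n$ when $t=r(nr^d)^{-2/(d+1)}$. The next lemma shows that no policy can exploit deeper overlaps on average. Write $\pi(u)=\frac1n|\{i:|a_i|\le u\}|$.

**Lemma 2** *Under Assumption 1, fix $r_0\le D$ with $nr_0^d\ge1$, and let $r_k=2^kr_0$ and $\epsilon_k=(nr_k^d)^{-2/(d+1)}$. There is a set $\mathcal E\subseteq[n]$, depending only on the feature points, such that $\beta=|\mathcal E|/n$ satisfies $\mathbb E\beta\le C\exp(-c(nr_0^d)^{1/(d+1)})$ and the following hold.*

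*(i) For $i\notin\mathcal E$ and $u\ge r_0$, the ball $B_{x^i}(u)$ contains at most $Cnu^d$ feature points. It contains at least $cnu^d$ if $u\le D$.*

*(ii) Every in-sample policy satisfies*

$$\frac1n\sum_{i\notin\mathcal E}t_i\le r_0\pi(r_0)+C\sum_{k\ge0}\epsilon_kr_k\pi(4r_k).\tag{7}$$

*Proof:* See Appendix A.3. □

The bound (7) is large when many points lie near the decision boundary. These same points make an offset profitable, because $\phi_\tau$ has a convex kink at zero. The concave kink at $\tau$ costs only a second-order term.

**Lemma 3** *Let $m=2$ and $0<r_0\le\theta/4$. Suppose that the feature points and two sets $S_1,S_{-1}$ lie in a closed ball of radius $R$. Suppose also that, after removing $\beta n$ feature points, no ball of radius $r_0$ contains more than $\Lambda nr_0^d$ of the rest. Let $\boldsymbol a\in\mathbb R^n$ be any vector with $a_i=\operatorname{dist}(x^i,S_{y^i})$ whenever $0<a_i<2\kappa$. Then, for $\tau\in[\theta,\kappa]$ and $0\le b\le\theta/4$,*

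$$\frac{F_\tau(\boldsymbol a+b\boldsymbol y)+F_\tau(\boldsymbol a-b\boldsymbol y)}2\ge F_\tau(\boldsymbol a)+\frac b4\,\pi\Big(\frac b2\Big)-C\Lambda R^d\,\frac{b\max\{b,r_0\}}{\theta}-b\beta,\tag{8}$$

*where $C$ depends only on $d$.*

*Proof:* See Appendix A.4. □

We average (8) over offsets of many sizes, with weights chosen so that the gains cancel the small-scale terms of (7). No regularity of the policy is then needed.

**Theorem 1** *Under Assumption 1, let $m=2$. For all $n$ and $0<\theta<\kappa$,*

$$\mathbb E\Delta_n\le\mathbb E\eta_n\le CN^{-2/(d+1)},\qquad \mathbb P\big(\eta_n>CN^{-2/(d+1)}\big)\le C\exp\big(-cN^{1/(d+1)^2}\big).$$

*Proof:* See Appendix A.5. □

**Remark 1** For $\eta,\alpha\in(0,1)$, Theorem 1 gives $\mathbb P(\eta_n\geq\eta)\le\alpha$ once

$$n\ge C\theta^{-d}\max\big\{\eta^{-(d+1)/2},\ (\ln(2/\alpha))^{(d+1)^2}\big\}.$$

For fixed $\theta$, the Borel–Cantelli lemma gives $\eta_n=O(n^{-2/(d+1)})$ almost surely. The theorem also applies to approximate solutions. For example, if $\widehat f$ comes from the 2-approximation algorithm of Chen and Xie (2025), then $v_n^{\mathcal X}(\bar f)\le2v_n^{\mathcal X}+\eta_n$.

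The same exponent holds for Gaussian features, where Proposition 3 of Chen and Xie (2025) requires a sample size of order at least $\eta^{-d}$.

**Proposition 2** *Let $m=2$ and $\mathcal X=\mathbb R^d$, and let the feature density $g$ be a finite mixture of nondegenerate Gaussian densities. There is $C=C(g,\theta,\kappa)$ such that $\eta_n\le n^{-2/(d+1)}e^{C\sqrt{\ln n}}$ with probability tending to one.*

*Proof:* See Appendix A.6. □

### 3.2. A Matching Lower Bound

The next result concerns the optimal values, so it applies to every way of converting an in-sample policy. Its proof gives an optimal DRUC policy a small random offset. Few feature points then lie close enough to the new boundary to be fully useful to the in-sample adversary.

**Theorem 2** *Let $\mathcal X=[0,1]^d$ and $m=2$. There are $c,C>0$, depending only on $d$, with the following property. For every $\kappa>0$ and $\theta\le c\min\{1,\kappa\}$, there is a distribution $\mathbb P_0$ with uniform features such that, whenever $N\ge C$,*

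$$\mathbb P\big(\Delta_n\ge cN^{-2/(d+1)}\big)\ge1-CN^{-1/2}.$$

*Proof:* See Appendix A.7. □

Neither the change of rule nor the convexity assumption can be omitted from Theorem 1.

**Proposition 3** *Let $m=2$ and $\kappa=4\sqrt d$, and fix a sufficiently small $\theta$. For some $c=c(d,\theta)>0$, each conclusion below holds with probability bounded away from zero as $n\to\infty$.*

*(i) If the features are uniform on $[0,1]^d$ and the labels are independent fair signs, then the closest-label extension of some $\widehat f$ satisfies $v_n^{\mathcal X}(\widetilde f)-v_n^{\widehat{\mathcal X}_n}(\widehat f)\ge cn^{-1/d}$.*

*(ii) If the features are uniform on $\mathcal X=[0,1]^d\cup[2,3]^d$ and the label identifies the cube, then $\Delta_n\ge cn^{-1/d}$.*

*Proof:* See Appendix A.8. □

## 4. Convergence Rates for Multiple Labels

The offset argument uses the fact that one label gains what the other loses. For general $m$, we use the optimality of the in-sample policy instead.

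### 4.1. An Improved Exponent for Every Number of Labels

An optimal policy cannot have only small margins throughout a region, since predicting the majority label there would be better. Its decision boundary therefore has holes at every scale, which makes $\pi(u)$ decay as a power of $u$.

**Theorem 3** *Under Assumption 1, for every $m$ there is $\gamma=\gamma(d,m,\mathcal X,\zeta)>0$ such that $\mathbb E\Delta_n\le CN^{-(1+\gamma)/d}$. Moreover, with probability at least $1-C\exp(-cN^c)$, the rule $f_0$ built from any optimal in-sample policy satisfies*

$$\Delta_n\le v_n^{\mathcal X}(f_0)-v_n^{\widehat{\mathcal X}_n}\le CN^{-(1+\gamma)/d}.$$

*Proof:* See Appendix A.9. □

### 4.2. The Improvement Must Depend on the Number of Labels

With many labels, a self-similar labeling can force the optimal DRUC policy to have many margins comparable to the sample spacing.

**Theorem 4** *For every $d\ge2$ and $\epsilon>0$, there are an integer $m$ and a distribution on $[0,1]^d\times[m]$ with uniform features such that, for all fixed $\kappa\le1$ and $\theta<\kappa/m$,*

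$$\lim_{n\to\infty}\mathbb P\big(\Delta_n\ge n^{-1/d-\epsilon}\big)=1.$$

*Proof:* See Appendix A.10. □

### 4.3. Summary of Results and Discussions

**Table 1** Bounds on $\Delta_n$ for uniform features on a cube, with $\kappa$ and a small $\theta$ fixed.

| Labels | Chen and Xie (2025) | Upper bound here | Worst-case lower bound here |
|---|---|---|---|
| $m=2$ | $(\ln n/n)^{1/d}$ | $n^{-2/(d+1)}$ | $n^{-2/(d+1)}$ |
| $m\ge3$ | $(\ln n/n)^{1/d}$ | $n^{-(1+\gamma)/d}$ | $n^{-1/d-\epsilon}$ for some $m=m(d,\epsilon)$ |

(i) Theorem 2 shows that the in-sample reduction has no dimension-free convergence exponent, although the size of its formulation does not depend on $d$.

(ii) Since $2/(d+1)>1/d$, Theorem 4 shows that Theorem 1 is false for general $m$.

(iii) Our improvement concerns rates, and we have not optimized the dependence of the constants on $d$. The qualitative convergence theorem of Chen and Xie (2025) needs no density assumption. Their Proposition 4 also covers nonconvex unions of boxes, where Proposition 3(ii) above shows that their exponent is optimal.

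## 5. Conclusion

Under Assumption 1, the optimal in-sample DRUC value approaches the optimal DRUC value polynomially faster than the sample fills the feature space. For two labels, the worst-case gap has order $(n\theta^d)^{-2/(d+1)}$, and a weighted closest-label rule attains it. The exact exponent for each fixed $m\ge3$ remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

A policy $f$ equals $y^i$ on $B_{x^i}(s_i(f))\cap\mathcal X$. If two such balls meet, they meet on the segment between their centers, which lies in $\mathcal X$. Their labels therefore agree.

Conversely, given an admissible $\boldsymbol\sigma$, predict $y^i$ on $B_{x^i}(\sigma_i)$ and a fixed label elsewhere. The admissible set is compact, since each constraint says that $\sigma_i\sigma_j=0$ or $\sigma_i+\sigma_j\le d_{ij}$. Thus $V$ attains its minimum there. □

### A.2 Proof of Proposition 1

The claims are immediate for constant $\widehat f$. Otherwise, $\widehat f_i\ne\widehat f_j$ implies $d_{ij}\ge\max\{\rho_i,\rho_j\}$, so $t_i\le\rho_i$. Applying (6) to the smaller of the two radii also gives $w_i+w_j\le d_{ij}$.

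On $B_{x^i}(w_i)$, the score $\|x-x^i\|-w_i$ is negative, while every score with a different predicted label is positive. Hence $f_0=\widehat f_i$ there, and $s_i(f_0)\ge\phi_\kappa(a_i-t_i)$.

For $m=2$, let $\psi_\pm(x)=\min_{j:\widehat f_j=\pm1}(\|x-x^j\|-w_j)$ and $H=(\psi_--\psi_+)/2$. The function $H$ is 1-Lipschitz, and $f_b$ is the sign of $H+b$ wherever $H+b\neq0$. Therefore

$$s_i(f_b)\ge\phi_\kappa\big(y^iH(x^i)+by^i\big).$$

The inequalities $w_i+w_j\le d_{ij}$ give $\widehat f_iH(x^i)\ge w_i\ge0$. If $\widehat f_i=y^i$, this says that $y^iH(x^i)\ge a_i-t_i$. If $\widehat f_i\ne y^i$ and $\rho_i<2\kappa$, some $j$ has $\widehat f_j=y^i$ and $d_{ij}=\rho_i$, so $y^iH(x^i)\ge-\rho_i=a_i$. In the remaining case, $a_i-t_i+by^i<0$. In every case $s_i(f_b)\ge\phi_\kappa(a_i-t_i+by^i)$. □

### A.3 Proof of Lemma 2

**Step I. Approximating unions of balls.** Let $\epsilon\in(0,1]$, $r>0$, and $p\in\mathbb R^d$. We construct a family $\mathcal N$ of at most $\exp(C\epsilon^{-(d-1)/2})$ Borel sets with the following property: every union $U$ of open balls of radius $r$ contains some $U'\in\mathcal N$ with

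$$\operatorname{vol}\big((U\setminus U')\cap B_p(3r)\big)\le C\epsilon r^d.$$

We use the theorem of Bronshtein (1976): the nonempty compact convex subsets of a closed ball of radius two have a Hausdorff $\epsilon$-net of size at most $\exp(C\epsilon^{-(d-1)/2})$.

Rescale to $r=1$. Only balls centered in $B_p(4)$ matter, and $B_p(4)$ is covered by $C$ balls of radius $1/2$. By taking unions, it suffices to treat a nonempty $U$ whose centers all lie in one of these, say $B_0(1/2)$. Then $B_0(1/2)\subseteq U\subseteq B_0(3/2)$.

The inversion $\iota(x)=x/\|x\|^2$ maps the complement of $B_e(1)$, together with $\infty$, onto the ball $\{z:(1-\|e\|^2)\|z\|^2+2\langle e,z\rangle\le1\}$. Thus $K=\iota(\mathbb R^d\setminus U)\cup\{0\}$ is compact and convex, and it lies between the closed balls of radii $2/3$ and $2$ about the origin. The closed $\epsilon$-neighborhood $K'$ of a suitable net element satisfies $K\subseteq K'\subseteq(1+3\epsilon)K$.

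Set $U'=\iota(\mathbb R^d\setminus K')\cup\{0\}\subseteq U$. The Jacobian of $\iota$ is at most $(3/2)^{2d}$ outside $K$, so $\operatorname{vol}(U\setminus U')\le C\operatorname{vol}(K'\setminus K)\le C\epsilon$.

**Step II. The exceptional set.** Fix $r=r_k\le D$, and put $M=nr^d$ and $\epsilon=\epsilon_k$. Partition $\mathcal X$ into the Voronoi cells of a maximal $(r/3)$-separated subset. A cell $Q$ with center $p$ lies within distance $r/3$ of $p$ and contains $B_p(r/6)\cap\mathcal X$. By convexity, its volume is at least $cr^d$. In particular, there are at most $Cr^{-d}$ cells.

Call $Q$ *good* if the following hold.

- (G1) $Q$ contains at least $cM$ feature points, and $B_p(3r)$ contains at most $CM$.
- (G2) Every cube of the lattice of side $r\sqrt\epsilon$ that meets $Q$ contains at most $Cn(r\sqrt\epsilon)^d=CM^{1/(d+1)}$ feature points.
- (G3) For all $U',W'\in\mathcal N$, the set $U'\cap W'\cap\mathcal X$ contains a feature point or has volume at most $C_1\epsilon r^d$.

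By Chernoff's inequality and a union bound over at most $CM$ cubes, (G1) or (G2) fails with probability at most $C\exp(-cM^{1/(d+1)})$. The failure probability of (G3) is at most $|\mathcal N|^2\exp(-\zeta C_1\epsilon M)$. Since $\epsilon M=\epsilon^{-(d-1)/2}=M^{(d-1)/(d+1)}$, this is at most $\exp(-M^{1/(d+1)})$ for large $C_1$.

Let $\mathcal E$ index the points that lie, at some scale, in a cell that is not good. The number of points in a cell has second moment at most $CM^2$. The Cauchy–Schwarz inequality, summed over cells and scales, gives

$$\mathbb E\beta\le C\sum_{k\ge0}\exp\big(-c(nr_k^d)^{1/(d+1)}\big)\le C\exp\big(-c(nr_0^d)^{1/(d+1)}\big).$$

For $x^i\in Q$ and $r\le u<2r$, we have $Q\subseteq B_{x^i}(u)\subseteq B_p(3r)$. Thus (G1) proves part (i) for $u\le D$, and the upper bound is trivial for $u>D$.

**Step III. The volume of an overlap.**

**Claim 1** *Suppose that $\widehat f_i\ne\widehat f_j$, $r\le\min\{\rho_i,\rho_j\}$, and $t=\rho_i+\rho_j-d_{ij}\in(0,2r)$. Let $u=(x^j-x^i)/d_{ij}$, $z=x^i+(\rho_i-t)u$, and $\ell=\sqrt{rt}$. Then $B_{x^i}(\rho_i)\cap B_{x^j}(\rho_j)\cap B_z(2\ell)$ contains a set $Z$ of volume at least $ct\ell^{d-1}$. Under Assumption 1, also $\operatorname{vol}(Z\cap\mathcal X)\ge ct\ell^{d-1}$.*

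*Proof:* We have $t\le\min\{\rho_i,\rho_j\}$. The point $z'=z+tu/2$ is at distances $\rho_i-t/2\ge r/2$ and $\rho_j-t/2\ge r/2$ from the two centers. Let

$$Z=\{z'+\xi u+v:\ |\xi|\le t/8,\ v\perp u,\ \|v\|\le\ell/2\}.$$

The inclusion follows from $(\rho-3t/8)^2+rt/4<\rho^2$ for $\rho\ge\max\{r,t\}$, and from $5t/8+\ell/2<2\ell$.

Under Assumption 1, fix a ball $B_o(r_*)\subseteq\mathcal X$. Put $\lambda=\ell/(16D)<1/8$ and $e=\lambda(o-z')$, so that $\|e\|\le\ell/16<r/8$. By convexity, $\mathcal X$ contains every point

$$z'+e+(1-\lambda)\xi u+v\qquad\text{with }|\xi|\le r/2,\ \|v\|<\lambda r_*.$$

Now $(1-\lambda)r/2-\|e\|>t/8$ and $\|e\|+\lambda r_*\le\ell/8$. Hence $Z\cap\mathcal X$ contains a cylinder of height $t/4$ and radius $\lambda r_*$. ◇

**Step IV. Summing over a good cell.** Fix a policy, a good cell $Q$ at scale $r$, and a label $y$. Define

$$I=\{i:x^i\in Q,\ \widehat f_i=y,\ r\le\rho_i<2r\},\qquad U=\bigcup_{i\in I}B_{x^i}(\rho_i),\qquad W=\bigcup_{j:\ \widehat f_j\ne y,\ \rho_j\ge r}B_{x^j}(\rho_j).$$

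Both sets are unions of open balls of radius $r$, and $U\subseteq B_p(3r)$. No feature point lies in $U\cap W$. Step I and (G3) therefore give

$$\operatorname{vol}(U\cap W\cap\mathcal X)\le C\epsilon r^d.\tag{9}$$

For $i\in I$, let $h_i=\operatorname{dist}(x^i,W)$ and $\bar t_i=(\rho_i-h_i)^+\ge t_i$. Let $I'=\{i\in I:\bar t_i>\epsilon r\}$. For $i\in I'$, apply Claim 1 to a ball of $W$ nearest to $x^i$. This gives $u_i$, $z_i=x^i+h_iu_i$, and $\ell_i=\sqrt{r\bar t_i}\geq r\sqrt\epsilon$.

Process $I'$ in decreasing order of $\bar t_i$, selecting $i$ when $B_{z_i}(2\ell_i)$ misses all previously selected balls. By Claim 1 and (9),

$$\sum_{l\text{ selected}}\bar t_l\ell_l^{d-1}\le C\epsilon r^d.$$

Each $i\in I'$ can be assigned to a selected $l$ with $\bar t_i\le\bar t_l$ and $\|z_i-z_l\|\le4\ell_l$. We claim that $x^i$ is then within $20\ell_l$ of the line $z_l+\mathbb Ru_l$.

If $\bar t_l>r/2$, this holds because the line passes through $x^l\in Q$. Otherwise $h_i,h_l\ge r/2$. For $j\in\{i,l\}$, the ball of radius $r/2$ centered at $z_j-ru_j/2$ then misses $W$, and the one centered at $z_j+ru_j/2$ lies in $W$. Consequently,

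$$\Big\|z_i-z_l\pm\frac r2(u_i+u_l)\Big\|\ge r.$$

Adding the squares and using $\|u_i+u_l\|^2=4-\|u_i-u_l\|^2$ gives $\|u_i-u_l\|\le2\|z_i-z_l\|/r$. Hence $\|x^i-(z_l-h_iu_l)\|\le5\|z_i-z_l\|\le20\ell_l$, as claimed.

By (G2), at most $Cnr\ell_l^{d-1}$ indices are assigned to $l$. Therefore

$$\sum_{i\in I}t_i\le\epsilon r|I|+Cnr\sum_{l\text{ selected}}\bar t_l\ell_l^{d-1}\le C\epsilon rM.$$

The definition (6) implies $\rho_l\le\rho_i+d_{il}$ for all $i,l$. If $I\ne\varnothing$, all of the at least $cM$ points in $Q$ thus have $\rho_l\le4r$. Summing over labels and good cells bounds the contribution of scale $r$ by $C\epsilon rn\pi(4r)$.

Finally, points with $\rho_i<r_0$ contribute at most $r_0n\pi(r_0)$. A nonconstant policy has $\rho_i\le D$ for all $i$, and a constant policy has $\boldsymbol t=0$. This proves (7). □

### A.4 Proof of Lemma 3

Since $\phi_\tau(u)=u^+-(u-\tau)^+$, we have

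$$\phi_\tau(u+b)+\phi_\tau(u-b)-2\phi_\tau(u)=(b-|u|)^+-(b-|u-\tau|)^+.$$

Summed over $u=a_i$ and divided by $2n$, the first term on the right contributes at least $(b/4)\pi(b/2)$. The removed points cost at most $b\beta$.

Put $b'=\max\{b,r_0\}\le\theta/4$. The inequality $|a_i-\tau|<b'$ implies $0<a_i<2\kappa$. It thus suffices to show, for $S=S_{\pm1}$, that the number $n_S$ of remaining points with $|\operatorname{dist}(x^i,S)-\tau|<b'$ is at most $C\Lambda R^dnb'/\theta$.

Let $\nu(u)=\operatorname{vol}\{x:\operatorname{dist}(x,S)<u\}$. Then $\nu(\lambda u)\le\lambda^d\nu(u)$ for $\lambda\ge1$ (Kneser 1951). For finite $S$, this follows by contracting each Voronoi cell toward its site. The general case follows by increasing finite sets to a dense subset of $S$.

If $n_S>0$, then $\tau-b'<2R$. Hence $\tau+2b'<4R$ and $\nu(\tau+2b')\le CR^d$. The $r_0$-balls around the counted points lie in $\{|\operatorname{dist}(\cdot,S)-\tau|<2b'\}$ and cover each point at most $\Lambda nr_0^d$ times. Thus

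$$n_S\le C\Lambda n\big(\nu(\tau+2b')-\nu(\tau-2b')\big)\le C\Lambda nR^d\Big(1-\Big(\frac{\tau-2b'}{\tau+2b'}\Big)^d\Big)\le C\Lambda nR^d\,\frac{b'}\theta.\qquad\square$$

### A.5 Proof of Theorem 1

**Step I. Averaging the offsets.** Let $r_0=2^{-J}\theta$ with $5\le J\le n$, and let $r_k=2^kr_0$. Suppose that Lemma 3 applies with removed set $\mathcal E$ and $S_y=\widehat f^{-1}(-y)$. Suppose also that $T\geq0$ and nonnegative weights $q_0,\dots,q_{J-5}$, with sum at most one, satisfy

$$\frac1n\sum_{i\notin\mathcal E}t_i\le T+2\sum_{k\le J-5}q_kr_k\pi(4r_k).\tag{10}$$

Let $b=\pm8r_k$ with probability $q_k/2$ each, and let $b=0$ otherwise. All these offsets are candidates in the definition of $\bar f$, and $|b|\le\theta/4$. Since $\phi_\tau$ is 1-Lipschitz with range $[0,\tau]$,

$$F_\tau(\boldsymbol a-\boldsymbol t+b\boldsymbol y)\ge F_\tau(\boldsymbol a+b\boldsymbol y)-\frac1n\sum_{i\notin\mathcal E}t_i-\tau\beta.$$

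Take the expectation over $b$ and apply (8). The gains cancel the sum in (10), leaving

$$\mathbb E_bF_\tau(\boldsymbol a-\boldsymbol t+b\boldsymbol y)\ge F_\tau(\boldsymbol a)-T-C\Lambda R^d\sum_{k\le J-5}\frac{q_kr_k^2}\theta-2\tau\beta.$$

Choose $\tau$ optimal for $\widehat f$, and choose an offset that attains at least this expectation. Proposition 1 and $\tau\ge\theta$ give

$$v_n^{\mathcal X}(\bar f)-v_n^{\widehat{\mathcal X}_n}(\widehat f)\le\frac T\theta+C\Lambda R^d\sum_{k\le J-5}q_k\Big(\frac{r_k}\theta\Big)^2+2\beta.\tag{11}$$

**Step II. Choosing the weights.** If $\theta\ge D$, nonconstant policies have in-sample value one and constant policies have $\boldsymbol t=0$, so $\eta_n=0$. Assume $\theta<D$. By enlarging $C$, we may also assume that $N$ is large.

Let $\eta=N^{-2/(d+1)}$, and choose $J$ with $\sqrt\eta\le2^{-J}<2\sqrt\eta$. Since $N\le nD^d$, we have $5\le J\le n$. Apply Lemma 2 with $r_0=2^{-J}\theta$. Then

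$$nr_0^d\ge N^{1/(d+1)},\qquad\epsilon_k=\eta(\theta/r_k)^{2d/(d+1)}.$$

By Lemma 2(i), Lemma 3 applies with $\Lambda,R\le C$. Let $C_0$ be the constant in (7), and put

$$q_k=\tfrac12\mathbb 1_{\{k=0\}}+C_0\epsilon_k,\qquad T=C_0\sum_{k>J-5}\epsilon_kr_k.$$

Then (10) holds. The weights sum to at most $1/2+C\epsilon_0\le1$ for large $N$. Because $1<2d/(d+1)<2$, the geometric sums satisfy

$$\frac T\theta\le C\eta,\qquad\sum_{k\le J-5}q_k\Big(\frac{r_k}\theta\Big)^2\le2\eta+C_0\eta\sum_{k\le J-5}\Big(\frac{r_k}\theta\Big)^{2/(d+1)}\le C\eta.$$

Hence $\eta_n\le C\eta+2\beta$, where $\mathbb E\beta\le C\exp(-cN^{1/(d+1)^2})$. Taking expectations proves the first assertion. Markov's inequality for the event $\{\beta>\eta\}$ proves the second. □

### A.6 Proof of Proposition 2

Constants here depend on $g,\theta,\kappa$. Let $R=C\sqrt{\ln n}$ with $C$ large. The following statements hold with probability tending to one.

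- All feature points lie in $B_0(R)$.
- We have $\frac1n\sum_i1/g(x^i)\le R^{d+1}$. This follows from Markov's inequality, since $\mathbb E[\mathbb 1_{\{\|X\|<R\}}/g(X)]\le CR^d$.
- Every intersection of two balls that contains no feature point has probability at most $C\ln n/n$. The $\epsilon$-net theorem gives this conclusion for any class of finite Vapnik–Chervonenkis dimension (Blumer et al. 1989).

Since $\|\nabla\ln g(x)\|\le C(1+\|x\|)$, we have $g\ge e^{-CR}g(x^i)$ on $B_{x^i}(2\kappa)$. If $t_i>0$, Claim 1 with $r=\rho_i$ therefore gives $g(x^i)t_i^{(d+1)/2}\rho_i^{(d-1)/2}\le e^{CR}/n$. With $\delta=n^{-2/(d+1)}e^{CR}$, the weighted arithmetic-geometric mean inequality yields

$$t_i\le\delta\,g(x^i)^{-2/(d+1)}\rho_i^{-(d-1)/(d+1)}\le\delta\Big(\frac1{g(x^i)}+\frac1{\rho_i}\Big).$$

Choose $r_0=2^{-J}\theta\in[2\sqrt\delta,4\sqrt\delta)$. Using $t_i\le\rho_i$ when $\rho_i<r_0$, we obtain (10) with

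$$\mathcal E=\varnothing,\qquad q_k=\tfrac12\mathbb 1_{\{k=0\}}+\delta/r_k^2,\qquad T=\delta(R^{d+1}+16/\theta).$$

The weights sum to at most $5/6$. The density is bounded and $nr_0^d\ge n^{1/(d+1)}$. Chernoff's inequality over the lattice cubes of side $r_0$ that meet $B_0(R)$ thus shows that Lemma 3 applies with $\Lambda\le C$, with probability tending to one. Now (11) gives $\eta_n\le C\delta R^{d+1}\ln n$, which proves the claim. □

### A.7 Proof of Theorem 2

**Step I. A distribution that forces many intermediate margins.** Assume $50\theta\le\kappa$ and $P=\lfloor(2\cdot10^4\theta)^{-1}\rfloor\ge1$. Cut the cube into $2P$ equal slabs orthogonal to the first axis, and let $f^\circ$ alternate in sign on them. Given $X$, let $Y=f^\circ(X)$ with probability $0.99$, and $Y=-f^\circ(X)$ otherwise.

Partition $[0,1]^d$ into *large* cubes of side $1/P\le C\theta$. Refine both this partition and the slabs into equal *small* cubes with diameter in $[\theta/16,\theta/8]$. The pair (small cube containing $X$, label) has at most $C\theta^{-d}$ values. The expected total variation distance between its empirical and true distributions is therefore at most $CN^{-1/2}$. We work on the event that this distance is at most a small constant $c_0\le0.01$. Its probability is at least $1-CN^{-1/2}$.

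The small cubes that come within $50\theta$ of an interface between slabs have total volume at most $202P\theta\le0.011$. Hence $F_{50\theta}(\boldsymbol s(f^\circ))\ge0.92\cdot50\theta$, and $v_n^{\mathcal X}\le0.1$.

Let $f$ be an optimal DRUC policy, and let $\tau$ be optimal for it. Since $F_\tau(\boldsymbol s(f))\ge0.9\tau$, at most $0.2n$ indices have $s_i(f)\le\tau/2$. In particular, $f$ is not constant. Define

$$H(x)=\operatorname{dist}(x,f^{-1}(-1))-\operatorname{dist}(x,f^{-1}(1)),\qquad a_i=y^iH(x^i).$$

Then $s_i(f)=\phi_\kappa(a_i)$. The function $H$ is 1-Lipschitz on $\mathcal X$, because a segment joining differently labeled points meets the closures of both label regions at a common point.

If $H$ omits the value $\theta/4$ on a large cube, then all samples in that cube with one of the two labels have margin at most $\theta/4$. Each label has conditional probability $1/2$ in a large cube. Such cubes therefore make up a fraction of at most $2(0.2+c_0)\le1/2$.

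On each remaining large cube, $|H|\le C\theta$. These cubes hold more than $0.2n$ samples, so $\tau\le C\theta$. Each of them also contains a small cube on which $\theta/8\le H\le3\theta/8$. These small cubes have total volume at least $c$, and label $1$ has conditional probability at least $0.01$ everywhere. For small enough $c_0$, we obtain a constant $c_1>0$ such that

$$I=\{i:y^i=1,\ \theta/8\le a_i\le3\theta/8\}\quad\text{satisfies}\quad|I|\ge c_1n.$$

**Step II. Counting nearly tight pairs.** Let $\xi\in(0,1/8)$ be a constant to be chosen. Put

$$\eta=N^{-2/(d+1)},\qquad\delta=\xi\eta\theta,\qquad r_0=\xi\sqrt\eta\,\theta,\qquad\ell=\sqrt{\delta\theta}.$$

Then $\delta\le r_0\le\ell$. For $N$ large in terms of $\xi$, Lemma 2 applies and gives $\beta\le N^{-2}$ with probability at least $1-N^{-1/2}$. We work on this event as well. The constants below do not depend on $\xi$.

Call a pair $(x,z)$ of feature points *tight* if

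$$\|x-z\|\le\theta,\qquad|H(z)|\le2\ell,\qquad H(x)-H(z)\ge\|x-z\|-\delta.$$

Consider tight pairs $(x,z)$ and $(x',z')$, of lengths $\lambda$ and $\lambda'$, and put $h=H(z)-H(z')$. The Lipschitz property gives $\|x-z'\|\ge\lambda-\delta+h$ and $\|x'-z\|\ge\lambda'-\delta-h$. Using $u^2-\lambda^2\ge2\lambda(u-\lambda)$, we find

$$2\langle x-x',z-z'\rangle=\|x-z'\|^2+\|x'-z\|^2-\lambda^2-\lambda'^2\ge2h(\lambda-\lambda')-4\ell^2.$$

Following Minty (1962), set $A_\pm=\|(x-x')\pm(z-z')\|$. Since $|h|\le4\ell$ and $|\lambda-\lambda'|\le A_-$, we get

$$A_-^2\le A_+^2+16\ell A_-+8\ell^2.$$

If the midpoints of the two pairs lie in the same lattice cube of side $\ell$, then $A_+\le C\ell$. It follows that $\|x-x'\|+\|z-z'\|\le C\ell$. There are at most $C\ell^{-d}$ such cubes. By Lemma 2(i), the number of tight pairs with both indices outside $\mathcal E$ is at most $C\ell^{-d}(n\ell^d)^2=Cn^2\ell^d$.

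**Step III. A random offset.** Let $b$ be uniform on $[-r_0,r_0]$. Let the in-sample policy $\widehat f^b$ predict $1$ exactly where $H+b>0$. Then $s_i(\widehat f^b)\ge\phi_\kappa(a_i+by^i)$ for every $i$.

Say that $k$ *blocks* $i\in I$ if $H(x^k)+b\le0$ and $d_{ik}<a_i+b+\delta$. Since $0<a_i+b\le\theta-\delta$, every unblocked $i\in I$ satisfies

$$\phi_\tau(s_i(\widehat f^b))\ge\phi_\tau(a_i+b)+\delta.$$

If $k$ blocks $i$, then $-\delta<H(x^k)+b\le0$ and $(x^i,x^k)$ is tight. For a given pair, this occurs with probability at most $\delta/(2r_0)$. By Lemma 2(i), each $k\in\mathcal E$ blocks at most $CN$ indices outside $\mathcal E$. The expected number of blocked indices, divided by $n$, is therefore at most

$$Cn\ell^d\,\frac\delta{r_0}+\beta(1+CN)\le C\xi^{d/2}+\frac CN.$$

Lemma 3, with $S_y=f^{-1}(-y)$, gives $\mathbb E_bF_\tau(\boldsymbol a+b\boldsymbol y)\ge F_\tau(\boldsymbol a)-Cr_0^2/\theta-r_0\beta$. Here $r_0^2/\theta=\xi\delta$ and $r_0\beta\le\delta/N$. Altogether,

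$$\mathbb E_bF_\tau(\boldsymbol s(\widehat f^b))\ge F_\tau(\boldsymbol s(f))+\delta(c_1-C\xi-C/N).$$

Choose $\xi$ small and then $N$ large. Some $b$ then increases $F_\tau$ by at least $c_1\delta/2$. Since $v_n^{\mathcal X}<1$ and $\tau\le C\theta$, equation (5) gives $\Delta_n\ge c_1\delta/(2\tau)\ge c\eta$. □

### A.8 Proof of Proposition 3

(i) Let $\widehat f$ predict $-1$ at $x^1$ and $1$ elsewhere, and put $\delta=\min_{j\ne1}d_{1j}$. We have $\delta\ge n^{-1/d}$ with probability at least $(1-C/n)^{n-1}$.

With probability tending to one, a fraction of the samples bounded below in terms of $d$ has label $1$ and distance at least $1/4$ from $x^1$. For small $\theta$, the in-sample value of $\widehat f$ is then bounded away from one. Also with probability tending to one, at least $cn$ indices $i\neq1$ have $y^i=1$ and $d_{1i}\le\theta$.

The policy $\widetilde f$ equals $-1$ on $B_{x^1}(\delta/2)\cap\mathcal X$. Each of the latter indices therefore loses at least $\delta/2$ in margin, and no margin increases. Thus $F_\tau$ decreases by at least $c\delta$ for every $\tau\ge\theta$, and (5) gives the claim.

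(ii) The policy $f^\circ$ that labels both cubes correctly has all margins at least one, so its value is at most $\theta$. Any other policy mislabels some $z\in\mathcal X$. With probability tending to one, simultaneously for all $z$, the ball $B_z(1/4)$ contains at least $c_2n$ feature points, where $c_2=c_2(d)>0$. By (4), such a policy has value at least $\min\{c_2,4\theta\}$. Hence $f^\circ$ is optimal if $\theta<c_2$.

With probability bounded away from zero, no feature point lies within $n^{-1/d}$ of $(1,\dots,1)$ or of $e=(2,\dots,2)$. For $x\in[0,1]^d$ and $z\in[2,3]^d$, projecting $z-x$ on the direction of $e-x$ gives

$$\|z-x\|\ge\|e-x\|+\|z-e\|/(2\sqrt d).$$

By this inequality and its mirror image, restricting $f^\circ$ to the sample increases every margin by at least $\delta=n^{-1/d}/(2\sqrt d)$. Let $\tau$ be optimal for $f^\circ$, and take $\lambda=1/(\tau+\delta)$ in (4). This gives $v_n^{\widehat{\mathcal X}_n}\le v_n^{\mathcal X}\,\tau/(\tau+\delta)$. Since $v_n^{\mathcal X}\ge\theta/\kappa$ and $\tau\le\kappa$, the claim follows. □

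### A.9 Proof of Theorem 3

As in Appendix A.5, we may assume that $\theta<D$ and $N$ is large. We may also assume $v_n^{\widehat{\mathcal X}_n}<1$. Let $\widehat f$ be an optimal in-sample policy, let $\tau$ be optimal for it, and write $s_i=s_i(\widehat f)$. By (5), $\widehat f$ maximizes $F_\tau(\boldsymbol s(\cdot))$. Apply Lemma 2 with a value $r_0\le\theta$ to be chosen.

**Step I. A large single-label ball near each point.** Let $p=x^l$ with $l\notin\mathcal E$, and let $R\in[r_0,\theta]$. We claim that, for a constant $\omega\in(0,1)$, some ball $B_{x^i}(s_i)$ with $s_i\ge\omega R$ meets $B_p(2R)$.

Suppose not. Relabel all feature points in $B_p(2R)$ with the most frequent observed label in $B_p(R)$. Indices whose balls miss $B_p(2R)$ lose no margin. The others lie in $B_p(3R)$, so their old margins total at most $C\omega nR^{d+1}$. Every point of $B_p(R)$ with positive old margin is among these.

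After relabeling, at least $cnR^d/m$ points in $B_p(R)$ have margin at least $R$. Since $R\le\tau$, this increases $F_\tau$ if $\omega$ is small enough, a contradiction.

Move from $p$ toward $x^i$ by $\min\{3R,\|x^i-p\|\}$, and call the resulting point $p'$. Then $B_{p'}(\omega R)\subseteq B_{x^i}(s_i)$. In particular, $\widehat f$ is constant on the feature points in $B_{p'}(\omega R)$.

**Step II. Decay of $\pi$.** Fix $u\ge r_0$, and define

$$\Gamma=\{x^l:l\notin\mathcal E,\ \rho_l\le u\},\qquad\nu(R)=\operatorname{vol}\{x:\operatorname{dist}(x,\Gamma)<R\}.$$

For $2u/\omega\le R\le\theta$, take a maximal $8R$-separated subset $\Gamma'$ of $\Gamma$. Then $\nu(4R)\le C|\Gamma'|R^d$.

For $p\in\Gamma'$, the ball $B_{p'}(\omega R/2)$ misses $\Gamma$, because each point of $\Gamma$ has a point with a different prediction within distance $u$. The balls $B_{p'}(\omega R/4)$ are therefore disjoint subsets of $\{\omega R/4\le\operatorname{dist}(\cdot,\Gamma)<4R\}$. It follows that

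$$\nu(\omega R/4)\le(1-c\omega^d)\,\nu(4R).$$

Choose $\gamma\in(0,1/8]$ with $1-c\omega^d\le(\omega/16)^{2\gamma}$. This choice does not depend on $r_0$. For $u\le\omega\theta/2$, iterating over $R=\theta(\omega/16)^j$ from $\nu(4\theta)\le C$ gives $\nu(u/2)\le C(u/\theta)^{2\gamma}$.

By Lemma 2(i), the balls of radius $u/2$ around the points of $\Gamma$ cover each point at most $Cnu^d$ times. Thus $|\Gamma|\le Cn\nu(u/2)$, and

$$\pi(u)\le C(u/\theta)^{2\gamma}+\beta.$$

This bound is trivial for $u>\omega\theta/2$.

**Step III. Choosing the scale.** We have $\epsilon_k\le2^{-2dk/(d+1)}$ and $1+2\gamma<2d/(d+1)$. Substituting the bound on $\pi$ into (7) and using Proposition 1 gives

$$v_n^{\mathcal X}(f_0)-v_n^{\widehat{\mathcal X}_n}\le\frac1{n\theta}\sum_{i\notin\mathcal E}t_i+\beta\le C(r_0/\theta)^{1+2\gamma}+C\beta.$$

Take $r_0=\theta N^{-(1+\gamma)/(d(1+2\gamma))}$. The first term becomes $CN^{-(1+\gamma)/d}$. Since $nr_0^d=N^{\gamma/(1+2\gamma)}$, we have $\mathbb E\beta\le C\exp(-cN^c)$. Taking expectations and applying Markov's inequality prove the two assertions. □

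### A.10 Proof of Theorem 4

**Step I. The distribution.** Choose an odd integer $L>\max\{8,\sqrt d\}$ so large that $L^d-7^d\ge L^{d(1-\epsilon/2)}$. We may assume $\epsilon<1$. Choose an integer $q$ with $q^{d-1}>16\cdot10^dL^{3d+3}$, and let $m=q^d$.

The level-$k$ cubes are the closed cubes of the grid of side $\ell_k=L^{-k}$ in $[0,1]^d$. Each has $L^d$ children. For a level-$k$ cube $Q$, let $Q[j]$ be its open $j\ell_k$-neighborhood in the supremum norm.

Declare the unit cube *live*. The central child of a live cube is a *block*, and its other children are live. Split each block into $q^d$ equal *tiles*, one for each label. Almost every point lies in exactly one tile, which determines its label. Each label occupies a fraction $1/m$ of every live cube.

Declare the unit cube *active*. A child $Q'$ of an active cube $Q$ is active if $Q'[3]$ misses the central child of $Q$. There are $(L^d-7^d)^k$ active cubes at level $k$. By induction, if $Q$ is active, every cube of its level that meets $Q[3]$ is live. Here we use that the central children of other cubes are at supremum distance at least $4\ell_{k+1}$ from a level-$k$ cube.

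Let $K$ be the largest integer with $n\ell_K^d\ge\ln^2n$. Call the union of the concentric half-size copies of a block's tiles its *core*. Consider the sample count of each label in each live cube of level at most $K$, and the count in the core of each block of level at most $K+2$. There are $O(n)$ such counts, each with mean at least $c\ln^2n$. With probability tending to one, all lie between half and twice their means. We work on this event.

A constant majority policy shows that $v_n^{\mathcal X}<1$. Let $f$ be optimal, let $\tau$ be optimal for it, and put $\sigma_i=\phi_\tau(s_i(f))$ and $B_i=B_{x^i}(\sigma_i)$. By Lemma 1 and (5), $\boldsymbol\sigma$ maximizes $\sum_i\sigma_i$ over the admissible vectors in $[0,\tau]^n$.

**Step II. Large balls avoid active cubes.** We claim that, for every active cube $Q$ of level $k\le K$, each $B_i$ meeting $Q[2]$ has $\sigma_i\le\ell_k$. This holds at level zero because $\kappa\le1$.

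Assume the claim for $Q$, and let $Q'$ be an active child of level $k+1\le K$. Suppose that $B_i$ meets $Q'[2]$ and $\sigma_i>\ell_{k+1}$. Projecting onto $[0,1]^d$, we may take the common point in $\mathcal X$. Moving it toward $x^i$ by at most $\ell_{k+1}$ gives $p\in\mathcal X\cap Q'[3]$ with $B_p(\ell_{k+1})\subseteq B_i$.

A level-$(k+2)$ cube containing $p$ lies in this ball and has a live parent. It is therefore a block or has a block as its central child. We obtain a block $T\subseteq B_i\cap Q[1]$ of level $k+2$ or $k+3$.

By admissibility, every ball meeting $T$ has label $y^i$. By the induction hypothesis, it has radius at most $\ell_k$ and hence center in $Q[2]$. Setting all these radii to zero loses at most

$$2\cdot5^dn\ell_k^{d+1}/q^d.$$

Now give each feature point in $T$ the radius equal to its distance from the boundary of its tile. The resulting vector is admissible and lies in $[0,\tau]^n$. The core of $T$ alone contributes at least

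$$\frac12\,n2^{-d}\ell_{k+3}^d\cdot\frac{\ell_{k+3}}{4q}.$$

By the choice of $q$, the gain exceeds the loss. This contradicts optimality and proves the claim.

**Step III. The in-sample gain.** Put $\ell=\ell_K$ and $\delta=\ell/\ln^{20}n$, and take $n$ so large that $2\ell<\theta$. Let $\widehat f$ be the restriction of $f$ to the sample, and let $\widehat\sigma_i=\phi_\tau(s_i(\widehat f))\ge\sigma_i$.

Fix an active cube $Q$ of level $K$. Some $B_i$ meets $Q$, since otherwise a feature point in its interior could receive a positive radius. Step II gives $0<\sigma_i\le\ell<\tau$, so the closure of $B_i$ lies in $Q[2]$. As $\sigma_i$ cannot be increased, some $j$ with $y^j\ne y^i$ has $\sigma_j>0$ and $\sigma_i+\sigma_j=d_{ij}$. The ball $B_j$ meets $Q[2]$, so $\sigma_j\le\ell$ as well.

Suppose that $\widehat\sigma_i\le\sigma_i+\delta$ and $\widehat\sigma_j\le\sigma_j+\delta$. Both values lie in $(0,\tau)$, so they equal $d_{ii'}$ and $d_{jj'}$ for some $i'\ne i$ and $j'\ne j$. Thus $Q[5]$ contains feature points satisfying

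$$i\ne j,\qquad i'\ne i,\qquad j'\ne j,\qquad|d_{ii'}+d_{jj'}-d_{ij}|\le2\delta.\tag{12}$$

We bound the probability that $Q[5]$ contains any such configuration. There are three cases.

- If $i'=j$ or $j'=i$, two distinct feature points are within $2\delta$ of each other.
- If $i'=j'$, then $x^{i'}$ is within $C\sqrt{\delta\ell}$ of the line through $x^i$ and $x^j$.
- Otherwise the four indices are distinct. Given the other three points, $x^{i'}$ lies in a spherical shell of thickness at most $4\delta$.

In each case, given the other points, one point is confined to a subset of $Q[5]$ of volume at most $C\ell^d\sqrt{\delta/\ell}$. Since $n\ell^d\le L^d\ln^2n$, a union bound gives probability at most

$$C(n\ell^d)^4\sqrt{\delta/\ell}\le C/\ln^2n.$$

By Markov's inequality, with probability tending to one, at least half of the active level-$K$ cubes admit no configuration (12). Each of these yields an index $i$ with $x^i\in Q[5]$ and $\widehat\sigma_i>\sigma_i+\delta$. Any index arises from at most $C$ cubes. Since $\tau\le1$, equation (5) gives

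$$\Delta_n\ge\frac1n\sum_{i\in[n]}(\widehat\sigma_i-\sigma_i)\ge\frac{c\delta}n(L^d-7^d)^K\ge\frac{c\,\delta\,\ell^{d\epsilon/2}}{n\ell^d}\ge\frac{c\,n^{-1/d-\epsilon/2}}{\ln^{22}n}.$$

For large $n$, the right-hand side exceeds $n^{-1/d-\epsilon}$. □
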